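\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Only atoms obstruct the central limit theorem for bounded two-color exchangeable sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether infinite two-color exchangeable sequences in $[-1,1]$ obey the central limit theorem. They do if the limiting empirical measure is almost surely non-degenerate with at most two atoms. Conversely, every law on $[-1,1]$ with three or more atoms is the marginal of a stationary ergodic counterexample. If the limiting measure is non-random, with variance $\sigma^2>0$ and third largest atom of mass $\delta$, the asymptotic Kolmogorov error is at most $C\sigma^{-1}\delta^{1/4}\log^5(e/\delta)$. The exponent $1/4$ is optimal. For $k$ colors the optimal exponent is $(k-1)/(2k)$.
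\end{abstract}

\section{Introduction}
A sequence of random variables is \emph{exchangeable} when permuting finitely many terms does not change its law. Let $\xi=(\xi_i)_{i\ge1}$ take values in $[-1,1]$, and let $\mu_n$ be the empirical measure of its first $n$ terms. Suppose that $\mu_n$ almost surely has a weak limit $\mu$, with mean $\bar\mu$ and variance $\sigma^2>0$. Put
\[
W_n=\frac1{\sigma\sqrt n}\sum_{i=1}^n(\xi_i-\bar\mu),\qquad d(X)=\sup_y|\PP(X\le y)-\Phi(y)|,
\]
where $\Phi$ is the standard normal distribution function. Since $\Phi$ is uniformly continuous, $d$ is continuous under convergence in law. De Finetti's theorem has the following classical consequence (see \cite{aldous,bcrt}).

\begin{theorem}\label{thm:classical}
If $\xi$ is exchangeable and $\sigma>0$ almost surely, then $d(W_n)\to0$.
\end{theorem}

Bladt and Shaiderman \cite{bs} introduced a weaker symmetry, which is the case $k=2$ of the next definition.

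\begin{definition}
Let $k\ge2$. A finite or infinite sequence $(\xi_i)$ is \emph{$k$-color exchangeable} if $(f(\xi_i))$ is exchangeable for every measurable coloring $f$ with values in $\{1,\dots,k\}$. It is \emph{$k$-color i.i.d.} if every such sequence $(f(\xi_i))$ is i.i.d.
\end{definition}

Tripathi \cite{tripathi} showed, by finite examples on $\{-1,0,1\}$, that two-color exchangeability is strictly weaker than exchangeability. The law of large numbers survives this weakening. Indeed, de Finetti's theorem applied to the indicators of rational half-lines shows that $\mu$ exists for every infinite two-color exchangeable sequence. For a two-color i.i.d.\ sequence, $\mu$ is the marginal law. Does the central limit theorem survive as well?

We show that the answer depends on the atoms of $\mu$. Write
\[
\omega(\delta)=\delta^{\frac{k-1}{2k}}\log^5(e/\delta),\qquad \omega(0)=0 .
\]

\begin{theorem}\label{thm:upper}
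Let $\xi$ be an infinite $k$-color exchangeable sequence in $[-1,1]$ with $\sigma>0$ almost surely. Let $\delta$ be the mass of the $(k+1)$-th largest atom of $\mu$, or $0$ if there is no such atom. Then
\[
\limsup_{n\to\infty}d(W_n)\le \E\min\bigl\{1,\,C_k\,\omega(\delta)/\sigma\bigr\}.
\]
In particular, $d(W_n)\to0$ if $\mu$ almost surely has at most $k$ atoms.
\end{theorem}

Neither the number of atoms nor the exponent can be improved.

\begin{theorem}\label{thm:lower}
\textup{(a)} Every law $p$ on $[-1,1]$ with more than $k$ atoms is the marginal of a stationary ergodic $k$-color i.i.d.\ sequence for which $d(W_n)\not\to0$.

\textup{(b)} Let $p$ be uniform on $q>k$ equally spaced points from $-1$ to $1$. There is a $k$-color i.i.d.\ sequence with marginal $p$, not necessarily stationary, such that
\[
\limsup_{n\to\infty}d(W_n)\ge c_k\,q^{-\frac{k-1}{2k}},\qquad c_k>0 .
\]
\end{theorem}

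Thus the worst asymptotic error of a two-color i.i.d.\ sequence with the marginal in (b) is $q^{-1/4+o(1)}$. By Theorem~\ref{thm:classical}, the sequences in Theorem~\ref{thm:lower} are not exchangeable. They therefore also supply the infinite examples that were left open in \cite{tripathi}.

One special case of Theorem~\ref{thm:upper} follows from known results. A two-color i.i.d.\ sequence with an atomless marginal has no ties, and void probabilities determine a simple point process \cite[Chapter 12]{kallenberg}. So in that case $\mu_n$ has the same law as for an i.i.d.\ sample. This argument breaks down in the presence of atoms, however small, since ties abound as $n\to\infty$. The closest counterexamples that we know concern other weakenings of independence, namely pairwise independence \cite{janson} and $N$-tuplewise independence \cite{bp}.

Section~\ref{sec:counter} proves Theorem~\ref{thm:lower}(a). Section~\ref{sec:small} proves Theorem~\ref{thm:upper} and ends with the example for Theorem~\ref{thm:lower}(b).

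\section{Case of more than $k$ atoms}\label{sec:counter}
Fix a law $p$. Up to a null set, partition $[-1,1]$ into cells $x=1,\dots,q$ of masses $p_x>0$, and write $\mathbf p=(p_x)$. Let $N$ be the vector of cell counts of $n$ observations. For an i.i.d.\ sample, $Z=(N-n\mathbf p)/\sqrt n$ has the limiting density
\[
\gamma_0(z)\propto\exp\Bigl(-\sum_x \frac{z_x^2}{2p_x}\Bigr)\quad\text{on}\quad H=\Bigl\{z\in\R^q:\sum_x z_x=0\Bigr\}.
\]
For $2n$ observations, let $N',N''$ be the counts in the two halves, and put $Z^\pm=\bigl((N'-n\mathbf p)\pm(N''-n\mathbf p)\bigr)/\sqrt{2n}$. For an i.i.d.\ sample, $(Z^+,Z^-)$ has the limiting density $\gamma_0\otimes\gamma_0$.

If $J=\{x_0<\dots<x_k\}$ is a set of cells, each consisting of a single atom, define
\[
D_J=\prod_{i<j}(\partial_{x_j}-\partial_{x_i}).
\]
This operator acts on functions on $H$.

\begin{fact}\label{fact:build}
Let $D$ be a real linear combination of operators $D_J$. Let $\psi\in C_c^\infty(H)$ be real with $|D\psi|\le\gamma_0/2$, and put $\rho=D\psi/\gamma_0$. Let $\varphi\in C_c(H)$ satisfy $0\le\varphi\le1$. For large $n$ the following hold, with errors $o(1)$ that are uniform.

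\textup{(a)} There is a $k$-color i.i.d.\ vector of length $n$ with marginal $p$ whose density with respect to $p^{\otimes n}$ is $1+\rho(Z)+o(1)$.

\textup{(b)} There is a random rearrangement $\mathcal S_n$ of vectors of length $2n$ whose output is $k$-color exchangeable for every fixed input. For an input with law $p^{\otimes 2n}$, the output has density $1+\varphi(Z^+)\rho(Z^-)+o(1)$ with respect to $p^{\otimes2n}$.
\end{fact}

\begin{proof}
(a) By the local limit theorem, the multinomial probabilities satisfy $P(N)=(1+o(1))c_n\gamma_0(Z)$ uniformly for bounded $Z$, with suitable constants $c_n$. Form $D^{(n)}$ from $D$ by replacing each $\partial_a-\partial_b$ with the difference quotient for the move $N\mapsto N+e_a-e_b$. Put $\nu(N)=c_nD^{(n)}\psi(Z)$. The function $1+\nu(N)/P(N)$ equals $1+\rho(Z)+o(1)$, so it is positive for large $n$. We take it as the density.

Fix a coloring. In each $J$, two atoms $a,b$ have the same color. Under $p^{\otimes n}$, the conditional law of the colored word given $N$ is unchanged by the move $N\mapsto N+e_a-e_b$. Summation by parts shows that $\nu$ contributes zero to the probability of each colored word. There are no boundary terms, because all counts are of order $n$ on the support of $\psi$. Hence the total mass is one and each coloring has its i.i.d.\ law.

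(b) Use instead the move $(N',N'')\mapsto(N'+e_a-e_b,\,N''-e_a+e_b)$, which fixes $Z^+$. With $P$ and $c_n$ now referring to the pair $(N',N'')$, put
\[
\nu(N',N'')=c_n\,(\varphi\gamma_0)(Z^+)\,D^{(n)}\psi(Z^-).
\]
Given an input, choose each permutation with probability $(1+\nu/P)/(2n)!$, evaluated at the counts of the permuted vector. Under a uniform permutation, $(N',N'')$ has law proportional to $P$ on the set where $N'+N''$ equals the count vector of the input. The move preserves this set. If $a,b$ have the same color, it also preserves the conditional law of the colored word given $(N',N'')$. Summing by parts again, we find that the probabilities add up to one and that every coloring is rearranged uniformly. For an i.i.d.\ input, the output has density $1+\nu/P$, which has the stated form.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
Take as cells a set $J$ of $k+1$ atoms, together with their complement if it has positive mass. Apply Fact~\ref{fact:build}(b) with $D=D_J$, $\varphi\not\equiv0$ and $\psi=D_J\psi_0$, where $\psi_0\ge0$ is a small nonzero bump function.

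For a stationary law $Q$ on $[-1,1]^{\mathbb Z}$ with marginal $p$, define $\Psi_nQ$ as follows. Cut $\mathbb Z$ into blocks of length $2n$ with an independent uniform offset, and apply $\mathcal S_n$ independently in each block. Every coloring is permuted uniformly within blocks. Hence $\Psi_n$ preserves the class of stationary $k$-color i.i.d.\ laws with marginal $p$.

Let $Q_0=p^{\otimes\mathbb Z}$. Changing boundedly many coordinates moves $Z^\pm$ by $O(n^{-1/2})$, so
\begin{equation}\label{eq:local}
\Psi_nQ_0\to Q_0\quad\text{in total variation on every finite window.}
\end{equation}
We claim that, under $\Psi_nQ_0$,
\begin{equation}\label{eq:far}
\liminf_{n\to\infty}d(W_n)=2c>0 .
\end{equation}
Write the offset as $\lfloor 2nu\rfloor$ with $u$ uniform on $[0,1)$, and fix $u$. The window $[1,n]$ meets at most two blocks, and these are independent. Consider a block of whose two halves the window covers asymptotic fractions $\alpha$ and $\beta$. Let $X$ be its contribution to $W_n$. Let $g_x$ be the $p$-average of $(y-\bar\mu)/(\sqrt2\sigma)$ over the cell $x$, and put $v_x=p_xg_x$. Under the i.i.d.\ law, $(X,Z^+,Z^-)$ has a Gaussian limit with $\operatorname{Cov}(X,Z^\pm)=(\alpha\pm\beta)v$, and $\E e^{2X}$ is bounded. Let $G$ have density $\gamma_0$. Exponential tilting of the Gaussian limit gives, for the rearranged block,
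\[
\E e^X\to e^{(\alpha+\beta)/2}\Bigl(1+\E\varphi\bigl(G+(\alpha+\beta)v\bigr)\;\E\rho\bigl(G+(\alpha-\beta)v\bigr)\Bigr).
\]
The first expectation on the right is positive. For the second, integration by parts gives
\[
\E\rho(G+\tau v)=e^{-\tau^2\langle g,v\rangle/2}\,\tau^{k(k+1)}\prod_{i<j}(g_{x_j}-g_{x_i})^2\int_H\psi_0(z)e^{\tau\langle g,z\rangle}\,dz,
\]
which is positive for $\tau\ne0$ and zero for $\tau=0$. For almost every $u$, some block has $\alpha\ne\beta$. By Fatou's lemma, $\liminf\E e^{W_n}>e^{1/2}$. Since $\E e^{2W_n}$ is bounded, no subsequence of $W_n$ has a standard normal limit. This proves \eqref{eq:far}.

Now put $Q_j=\Psi_{n_1}\cdots\Psi_{n_j}Q_0$ and $n_0=1$. Once $n_1,\dots,n_{j-1}$ are fixed, the first $j-1$ operators have bounded range and change the sum over any interval by a bounded amount. By \eqref{eq:local} and \eqref{eq:far}, we can choose $n_j>n_{j-1}$ such that $d(W_{n_j})\ge c$ under $Q_j$, and such that $Q_j$ is within $c2^{-j}$ of $Q_{j-1}$ in total variation on $[-n_{j-1},n_{j-1}]$. The laws $Q_j$ converge in total variation on finite windows. Their limit $Q$ is stationary and $k$-color i.i.d., and under $Q$ we have $d(W_{n_j})\ge c/2$ for every $j\geq 1$.

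Finally, i.i.d.\ laws are ergodic. So almost every ergodic component of $Q$ gives the correct i.i.d.\ law to all colorings whose classes are finite unions of rational intervals. Such a component has marginal $p$, and it is $k$-color i.i.d.\ by approximation. If almost all components satisfied the central limit theorem, then so would $Q$.
\end{proof}

\subsection{A word about the construction}
Differentiating a bump function along finitely many directions makes it invisible to the projections along those directions. This device is familiar in tomography \cite{ssw}. Here a projection merges two atoms of the same color, and with $k+1$ atoms every coloring must merge some pair. Multiscale block constructions of stationary counterexamples also appear in \cite{bp}.

One might try to make the atoms small by splitting each into many pieces with independent randomness. A coloring of the pieces is then a \emph{random} coloring of the old atoms, and it need not merge any pair. The proof of Theorem~\ref{thm:upper} exploits such mixtures of colorings, even with signed weights.

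\section{Case of small atoms}\label{sec:small}
In this section, positive constants $C,c$ depend only on $k$, and $\|\cdot\|_m$ is the norm in $L^m(\PP)$. We fix a smooth $\kappa:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

\begin{definition}
A finite random vector $Z=(Z_x)$ is \emph{$k$-color Gaussian} with weights $v_x\ge0$ if $\langle u,Z\rangle$ has law $N(0,\sum v_xu_x^2)$ for every real vector $u$ with at most $k$ distinct entries.
\end{definition}

Theorem~\ref{thm:upper} will be deduced from the following statement.

\begin{fact}\label{fact:gauss}
Let $q$ be sufficiently large in terms of $k$, and put $L=\log q$. Let $Z$ be $k$-color Gaussian. Suppose that its index set consists of at most $k$ \emph{heavy} and at most $q$ \emph{light} indices, with $v_x\le1$ for light $x$. If $g_x\in[-1,1]$, $S=\langle g,Z\rangle$ and $s^2=\sum v_xg_x^2>0$, then
\[
d(S/s)\le \frac{Cq^{1/(2k)}L^5}{s}+\frac Cq .
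\]
\end{fact}

Its proof occupies Sections~\ref{sec:identity}--\ref{sec:smooth}.

\subsection{An exact identity}\label{sec:identity}
Put $\cE_x(w)=\exp(wZ_x-w^2v_x/2)$ for $w\in\mathbb C$. The sums of $Z$ over the classes of a partition into $k$ sets are independent Gaussians. Expanding the product below therefore gives, for all complex $u_1,\dots,u_k$ and $b_{x,j}$,
\begin{equation}\label{eq:multi}
\E\prod_x\sum_{j=1}^k b_{x,j}\cE_x(u_j)=\prod_x\sum_{j=1}^kb_{x,j}.
\end{equation}
Choose distinct nodes $a_1,\dots,a_k\in[-1,1]$ that include $g_x$ for every heavy $x$. Let $\ell_1,\dots,\ell_k$ be their Lagrange polynomials, and define
\[
1+r_x=\frac{\sum_j\ell_j(g_x)\cE_x(wa_j)}{\cE_x(wg_x)},\qquad \Pi(w)=\prod_x(1+r_x).
\]
The random function $\Pi$ is entire and $\Pi(0)=1$. Since $\sum_j\ell_j=1$, \eqref{eq:multi} gives
\begin{equation}\label{eq:identity}
\E\bigl[e^{wS}\Pi(w)\bigr]=e^{w^2s^2/2}.
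\end{equation}
Comparing an exponential with a product of known mean is the method of Salem and Zygmund \cite{sz} and of McLeish \cite{mcleish}. In our case the product runs over the alphabet instead of over time.

For heavy $x$ we have $r_x=0$. In the rest of the proof of Fact~\ref{fact:gauss}, sums and maxima over $x$ involve only light indices. Put
\[
\theta=q^{-1/(2k)}L^{-5},\qquad \Lambda=\log\bigl(1+|\Pi(w)-1|\bigr).
\]
Our aim is to prove that
\begin{equation}\label{eq:goal}
\|\Lambda\|_m\le Cm/L^3\qquad\text{for all $|w|\le\theta$ and all even integers $m\ge L$.}
\end{equation}

Fix $|w|\le\theta$. The interpolation error $\mathcal R_xh=\sum_j\ell_j(g_x)h(a_j)-h(g_x)$ satisfies $|\mathcal R_xh|\le C\sup_{[-1,1]}|h^{(k)}|$, whatever the nodes are. Regarded as a function of $z=Z_x$, the variable $r_x$ equals $\mathcal R_xh$ for
\[
h(a)=\exp\bigl(w(a-g_x)z-w^2v_x(a^2-g_x^2)/2\bigr)=e^{w^2v_xg_x(g_x-a)}\,\cE_x\bigl(w(a-g_x)\bigr).
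\]
Differentiating the first expression, and taking the mean of the second, we get
\begin{equation}\label{eq:r}
|\partial_z^lr_x|\le C\theta^k(1+|z|)^ke^{2\theta|z|}\quad(l=0,1,2),\qquad |\E r_x|\le C\theta^{2k}.
\end{equation}
For complex numbers we have $1+|ab-1|\le(1+|a-1|)(1+|b-1|)$ and
$|(1+r)e^{-r}-1|\le\frac12|r|^2e^{|r|}\le e^{|r|^2}-1$. Hence, for any set $A$ of light indices,
\begin{equation}\label{eq:split}
\Lambda\le\Bigl|\sum_{x\in A}r_x\Bigr|+\sum_{x\in A}|r_x|^2+\sum_{x\notin A}\log(1+|r_x|).
\end{equation}

\subsection{Two moment bounds}
The first bound is a Rosenthal inequality for multiplicative systems. Pisier \cite{pisier} bounds such sums by the square function with a constant of order $m$. We need the order $\sqrt m$, at the price of a second term.

\begin{fact}\label{fact:rosenthal}
Let $m$ be even. Let $y_x\in L^m$ be finitely many real variables with $\E\prod_{x\in I}y_x=0$ for every set $I$ of $m$ indices. Then
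\[
\Bigl\|\sum y_x\Bigr\|_m\le C\sqrt m\,\Bigl\|\Bigl(\sum y_x^2\Bigr)^{1/2}\Bigr\|_m+Cm\,\bigl\|\max|y_x|\bigr\|_m .
\]
\end{fact}

\begin{proof}
Let $e_j$ be the elementary symmetric polynomials of $y$. Put $\Sigma=e_1$ and $R=\sqrt m\,|y|_2+m|y|_\infty$. We argue pointwise and may assume $R>0$.

Suppose that $\Sigma\ge4R$. We show by induction that $e_j\ge\Sigma e_{j-1}/(2j)>0$ for $1\le j\le m$. Newton's identity reads
\[
je_j=\Sigma e_{j-1}+\sum_{i=2}^j(-1)^{i-1}e_{j-i}\sum_xy_x^i .
\]
The induction hypothesis gives $0<e_{j-i}\le(2m/\Sigma)^{i-1}e_{j-1}$, and $|\sum_x y_x^i|\le|y|_2^2|y|_\infty^{i-2}$. So the sum over $i$ has modulus at most $4m|y|_2^2e_{j-1}/\Sigma\le\Sigma e_{j-1}/2$, as required. Thus $m!\,e_m\ge(\Sigma/2)^m$. Since $m$ is even, the same holds when $\Sigma\le-4R$.

If $|\Sigma|<4R$, apply Cauchy's estimate to $\prod(1+zy_x)$ on $|z|=m/R$, using $|1+a|\le e^{\operatorname{Re}a+|a|^2/2}$. This gives $m!\,|e_m|\le(e^5R)^m$. In all cases $(\Sigma/2)^m\le m!\,e_m+(CR)^m$, and $\E e_m=0$.
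\end{proof}

\begin{fact}\label{fact:U}
Let $Z_*=\max|Z_x|$. There is a variable $U\ge0$ with $\|U\|_m\le Cm$ for all $m\ge1$ such that
\[
Z_*^2\le8L+U,\qquad \sum Z_x^2\le CL(q+U),\qquad \sum_{|Z_x|>L^3}|Z_x|\le4U/L^3 .
\]
\end{fact}

\begin{proof}
For a nonempty set $A$ of light indices, $Z(A)=\sum_{x\in A}Z_x$ is a centered Gaussian with variance at most $|A|$. Put $U=\max_A\bigl(Z(A)^2/|A|-8L|A|\bigr)_+$. A union bound gives $\PP(U>u)\le\sum_{j\ge1}2q^je^{-4Lj-u/2}\le e^{-u/2}$.

Taking for $A$ the indices of the $j$ largest positive coordinates, we see that the $j$-th of them has square at most $8L+U/j$. The same holds for negative coordinates, and the first two bounds follow. For $A=\{x:Z_x>L^3\}$ we have $|A|\le Z(A)/L^3$, so $L^3Z(A)\le 8L^{-2}Z(A)+U$. Together with the same estimate for $-Z$, this gives the third bound.
\end{proof}

\subsection{Case $k\ge3$}
Put $\tilde r_x=r_x\,\kappa(Z_x/L^3)$. By \eqref{eq:r}, this function of $Z_x$ and its first two derivatives are bounded by $\beta=Cq^{-1/2}L^{-2k}$. Its support has length at most $4L^3$. Hence
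\[
\tilde r_x=\int\phi_x(u)e^{\ii uZ_x}\,du,\qquad|\phi_x(u)|\le\frac{C\beta L^3}{1+u^2}.
\]
Fix a real $u$ and complex numbers $|b_x|\le1$. The real part of $b_x(e^{\ii uZ_x}-\E e^{\ii uZ_x})$ is bounded by $2$. It is a combination of $\cE_x(0)$, $\cE_x(\ii u)$ and $\cE_x(-\ii u)$ whose coefficients add up to zero. As $k\ge3$, \eqref{eq:multi} shows that these real parts satisfy the hypothesis of Fact~\ref{fact:rosenthal}. So do the imaginary parts. Both sums thus have $L^m$ norm at most $Cm\sqrt q$. Integrating over $u$ gives
\[
\Bigl\|\sum(\tilde r_x-\E\tilde r_x)\Bigr\|_m\le C\beta L^3m\sqrt q\le Cm/L^3 .
\]
By \eqref{eq:r} and the Gaussian tail of $Z_x$, we also have $|\E\tilde r_x|\le C\theta^{2k}+q^{-2}$. Finally, \eqref{eq:split} with $A=\{x:|Z_x|\le L^3\}$ gives
\[
\Lambda\le\Bigl|\sum\tilde r_x\Bigr|+q\beta^2+C\sum_{|Z_x|>L^3}|Z_x| .
\]
Now \eqref{eq:goal} follows from Fact~\ref{fact:U}.

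\subsection{Case $k=2$}
With two colors we cannot use $0$, $\ii u$ and $-\ii u$ together. We use real exponentials and analytic continuation instead.

If $m\ge\sqrt q$, a crude bound suffices. By \eqref{eq:r}, $\log(1+|r_x|)\le C\theta^2(1+Z_x^2)$. So \eqref{eq:split} with $A=\emptyset$ and Fact~\ref{fact:U} give $\|\Lambda\|_m\le C\theta^2L(q+m)\le Cm/L^9$.

Now let $L\le m\le\sqrt q$, so that $\theta\le m^{-1/2}$. Fact~\ref{fact:U} and the bound $\E e^{\lambda Z_*}\le2qe^{\lambda^2/2}$ give
\begin{equation}\label{eq:three}
\bigl\|e^{4Z_*/\sqrt m}\bigr\|_{3m}\le C,\qquad\|1+Z_*^2\|_{3m}\le Cm,\qquad\Bigl\|\sum(1+Z_x^2)\Bigr\|_{3m}\le CqL .
\end{equation}
By \eqref{eq:r} and H\"older's inequality,
\begin{equation}\label{eq:squares}
\Bigl\|\sum|r_x|^2\Bigr\|_m\le C\theta^4mqL\le Cm/L^3 .
\end{equation}

It remains to bound $\sum r_x$. Take real $|b_x|\le1$ and put $F(u)=\sum b_x(\cE_x(u)-1)$. For complex $|u|\le m^{-1/2}$,
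\[
|\cE_x(u)-1|\le Cm^{-1/2}(1+|Z_x|)\,e^{Z_*/\sqrt m}.
\]
By \eqref{eq:three}, the maximum of these variables has $L^m$ norm at most $C$, and their Euclidean norm has $L^m$ norm at most $C\sqrt{qL/m}$. In particular, $\|F(u)\|_m\le Cq$ on the disc $|u|\le m^{-1/2}$. On its real diameter Fact~\ref{fact:rosenthal} applies, by \eqref{eq:multi} with the two values $0$ and $u$. It gives there
\[
\|F(u)\|_m\le C(\sqrt{qL}+m)\le C\sqrt{qL}.
\]
The function $\log\|F(u)\|_m$ is subharmonic. In the upper or lower half-disc, the harmonic measure of the arc at $u$ is at most $C|u|\sqrt m$. Therefore, for all complex $|u|\le1/(L\sqrt m)$,
\[
\|F(u)\|_m\le C\sqrt{qL}\;q^{C/L}\le C\sqrt{qL}.
\]
Write $\cE_x(u)=\sum_{j\ge0}P_{x,j}u^j$, where $P_{x,0}=1$. Cauchy's estimate yields
\begin{equation}\label{eq:hermite}
\Bigl\|\sum_xb_xP_{x,j}\Bigr\|_m\le C\sqrt{qL}\,(L\sqrt m)^j\qquad(j\ge1).
\end{equation}
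Separating real and imaginary parts extends this to complex $|b_x|\le1$.

The second expression for $h$ in Section~\ref{sec:identity} gives $r_x=\sum_jc_{x,j}P_{x,j}$, with the deterministic coefficients
\[
c_{x,j}=w^j\,\mathcal R_x\bigl[a\mapsto(a-g_x)^je^{w^2v_xg_x(g_x-a)}\bigr].
\]
Bounding second derivatives in $a$, we get $|c_{x,0}|\le C\theta^4$, $|c_{x,1}|\le C\theta^3$, and $|c_{x,j}|\le(C\theta)^j$ for $j\ge2$. Since $\theta L\sqrt m\le L^{-4}$ and $\theta^2\sqrt q=L^{-10}$, \eqref{eq:hermite} gives
\[
\Bigl\|\sum r_x\Bigr\|_m\le Cq\theta^4+C\sqrt{qL}\Bigl(\theta^3L\sqrt m+\sum_{j\ge2}(C\theta L\sqrt m)^j\Bigr)\le Cm/L^3 .
\]
Together with \eqref{eq:squares} and \eqref{eq:split}, where $A$ is now the set of all light indices, this proves \eqref{eq:goal}.

\subsection{Smoothing}\label{sec:smooth}
We can now finish the proof of Fact~\ref{fact:gauss}. Let $m$ be the least even integer with $m\ge L$. For $|w|\le\theta$, \eqref{eq:goal} gives
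\[
\|\Pi(w)-1\|_m\le\sum_{j\ge1}\frac{\|\Lambda\|_{jm}^j}{j!}\le\frac C{L^2}.
\]
Put $M=\sup_{|w|\le\theta/2}|\Pi(w)-1|$. By Cauchy's formula on $|w|=\theta$, also $\|M\|_m\le C/L^2$. Hence
\begin{equation}\label{eq:M}
\E[M;\,M>1/L]\le(C/L)^m\le1/q .
\end{equation}

Fix a random variable $V$ whose characteristic function $\eta$ is smooth and supported in $[-1,1]$. Put $T=\theta/4$ and $\Delta(y)=\PP(S\le y)-\Phi(y/s)$. Write $d=\sup|\Delta|$ and $\Delta_T(y)=\E\Delta(y-V/T)$. The usual smoothing inequality states that
\begin{equation}\label{eq:smoothing}
d\le C\sup|\Delta_T|+C/(Ts).
\end{equation}
Indeed, choose $a$ with $\PP(|V|\le a)\ge3/4$. By monotonicity of distribution functions, one of $\pm\Delta$ is at least $d-Ca/(Ts)$ on an interval of length $2a/T$. Evaluating $\Delta_T$ at its midpoint gives \eqref{eq:smoothing}.

By Fourier inversion and \eqref{eq:identity},
\[
\Delta_T(y)=\frac1{2\pi}\,\E\int_{-1}^1e^{\ii\tau T(S-y)}\,\eta(\tau)\,\frac{\Pi(\ii T\tau)-1}{\ii\tau}\,d\tau .
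\]
The last fraction is entire in $\tau$ and is bounded by $M$ for $|\tau|\le2$. Its first two derivatives on $[-1,1]$ are therefore at most $CM$. Integrating by parts twice, we see that the integral is at most $CM(1+T|S-y|)^{-2}$ in modulus. Comparison with the normal law gives $\E(1+T|S-y|)^{-2}\le2d+C/(Ts)$. From \eqref{eq:M} and \eqref{eq:smoothing} we obtain
\[
d\le\frac CL\Bigl(d+\frac1{Ts}\Bigr)+\frac Cq+\frac C{Ts}.
\]
For large $q$ the term $Cd/L$ can be absorbed into the left side. This proves Fact~\ref{fact:gauss}.

\subsection{Back to sequences}
\begin{fact}\label{fact:merge}
Let $Z$ be $k$-color Gaussian with weights $p_x$ that add up to one. Suppose that at most $k$ weights exceed $\delta\in(0,1]$. If $|g_x|\le2$ and $\sigma^2=\sum p_xg_x^2>0$, then $d(\langle g,Z\rangle/\sigma)\le C\omega(\delta)/\sigma$.
\end{fact}

\begin{proof}
By scaling we may assume $|g_x|\le1$. We may also assume that $\delta$ is small and $\sigma\ge\omega(\delta)$, since otherwise the bound is trivial. Put $q=2/\delta$ and $L=\log q$. Order the indices with $p_x\le\delta$ by the value of $g_x$. Cut them into consecutive groups of weight at most $2\delta$, all but the last of weight at least $\delta$. There are at most $q$ groups.

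Let $g'$ equal the minimum of $g$ on each group, and let $g'=g$ on the remaining indices. Then
\[
g-g'=\int_{-1}^1\mathbf 1_{A_y}\,dy,\qquad A_y=\{x:g'_x\le y<g_x\},
\]
and each $A_y$ lies in a single group. Put $\sigma'^2=\sum p_x(g'_x)^2$. Minkowski's inequality gives $|\sigma-\sigma'|\le C\sqrt\delta\le\sigma/2$ and $\|\langle g-g',Z\rangle\|_L\le C\sqrt{L\delta}$. So $|\langle g-g',Z\rangle|\le C\sqrt{L\delta}$ outside an event of probability at most $1/q$, and
\[
d(\langle g,Z\rangle/\sigma)\le d(\langle g',Z\rangle/\sigma')+C\sqrt{L\delta}/\sigma+1/q .
\]
Now sum $Z$ over each group, divide the resulting vector by $\sqrt{2\delta}$, and apply Fact~\ref{fact:gauss} with the groups as light indices and $s=\sigma'/\sqrt{2\delta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For $\varepsilon\in(0,1)$, partition $[-1,1]$ into intervals $I_x$ of length at most $\varepsilon$, with cut points that are not atoms of the law of $\xi_1$. This law is $\E\mu$, so almost surely $\mu_n(I_x)\to p_x:=\mu(I_x)$. Put $Z^n_x=\sqrt n(\mu_n(I_x)-p_x)$. For a function $h$ that is constant on each $I_x$,
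\[
n\,\E\Bigl(\int h\,d\mu_n-\int h\,d\mu\Bigr)^2=\E\operatorname{Var}_\mu(h).
\]
Indeed, the two sides are quadratic forms in $h$, and they agree on indicators by de Finetti's theorem. The identity passes to uniform limits of such step functions. Choose $y_x\in I_x$ and put $X_n=\sigma W_n$. It follows that $Z^n$ and $X_n$ are tight, and that
\begin{equation}\label{eq:round}
\|X_n-\langle y,Z^n\rangle\|_2\le\varepsilon .
\end{equation}

Take a subsequence along which $d(W_n)$ tends to its upper limit and $(\mu,X_n)$ converges in law to $(\mu,X)$. We must bound $d(X/\sigma)$. For a given $\varepsilon$, pass to a further subsequence along which $(\mu,X_n,Z^n)$ converges in law to $(\mu,X,Z^0)$.

Let $u$ have at most $k$ distinct entries. The corresponding coloring of $\xi$ is exchangeable, so its central limit theorem is stable in the sense of \cite{ae}. That is, for every bounded variable $Y$,
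\[
\E\bigl[Ye^{\ii\langle u,Z^n\rangle}\bigr]\to\E\Bigl[Y\exp\Bigl(-\tfrac12\sum p_xu_x^2+\tfrac12\Bigl(\sum p_xu_x\Bigr)^2\Bigr)\Bigr].
\]
This follows from de Finetti's theorem when $Y$ depends on finitely many terms of the colored sequence. The general case follows by $L^1$ approximation and by conditioning on that sequence.

Use this for rational $u$ and functions $Y$ of $\mu$, and extend to real $u$ by continuity. Let $G$ be an independent standard normal variable. We conclude that, almost surely, the conditional law of $Z=(Z^0_x+Gp_x)$ given $\mu$ is $k$-color Gaussian with weights $p_x$.

Put $g_x=y_x-\sum_a p_ay_a$ and $\sigma_\varepsilon^2=\sum p_xg_x^2$. Then $\langle g,Z\rangle=\langle y,Z^0\rangle$. Let $\delta_\varepsilon$ be the maximum of $\varepsilon$, $\delta$ and the $(k+1)$-th largest $p_x$. Applying Fact~\ref{fact:merge} conditionally on $\mu$ gives
\[
d\bigl(\langle y,Z^0\rangle/\sigma_\varepsilon\bigr)\le\E\min\{1,\,C\omega(\delta_\varepsilon)/\sigma_\varepsilon\}.
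\]
On $\{\sigma_\varepsilon=0\}$ we read the ratio on the left as $0$ and the minimum as $1$.

Let $\varepsilon\to0$ along a sequence. Then $\sigma_\varepsilon\to\sigma$ almost surely. Also $\delta_\varepsilon\to\delta$, because after the $k$ largest atoms are removed from $\mu$, the largest mass of an interval of length $\varepsilon$ tends to $\delta$. By \eqref{eq:round}, the left side tends to $d(X/\sigma)$. Dominated convergence on the right completes the proof.
\end{proof}

\subsection{An example attaining the exponent}
To prove Theorem~\ref{thm:lower}(b), we apply a sum of many operators $D_J$ to a wave whose frequency is just above the range covered by \eqref{eq:goal}. We need a cutoff whose cost does not grow with the dimension. Let $\gamma$ be the standard Gaussian density on $\R^q$.

\begin{fact}\label{fact:cutoff}
Let $\mathcal B$ be a family of at most $(k+1)^3$ operators of the form $B=q^{-1/2}\sum_xb_x\partial_x^l$, with $b_x\in[-1,1]$ and $1\le l\le k$. There is $\chi\in C_c^\infty(\R^q)$ with $0\le\chi\le1$ and $\int\chi\gamma\ge1/2$ such that
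\[
|B_1\cdots B_j(\chi\gamma)|\le C\gamma\qquad\text{for all } j\le k\text{ and }B_1,\dots,B_j\in\mathcal B .
\]
\end{fact}

\begin{proof}
Put $T_B=(B\gamma)/\gamma$ and $T_0=q^{-1}\sum\cosh z_x$. Under $\gamma$, each $T_B$ has mean zero and variance at most $k!$, and $T_0$ has mean $\sqrt e$. For a large constant $K$, the function $\chi=\kappa(T_0/K)\prod_B\kappa(T_B/K)$ thus satisfies $\int\chi\gamma\ge1/2$. Its support $\Omega$ is compact. On $\Omega$ we have $T_0\le2K$, and hence $|z_x|\le\log(4Kq)$.

Call an array $(\phi_x)$ of smooth functions of one variable \emph{admissible} if, for each $j\ge0$,
\[
|\phi_x^{(j)}(y)|\le C_j(1+|y|)^{C_j}\bigl(q^{-1/2}+q^{-1}\cosh y\bigr)\quad\text{whenever }\cosh y\le2Kq,
\]
with constants independent of $x$ and $q$. This class is closed under sums, products, differentiation and multiplication by fixed polynomials. Call $\sum\phi_x(z_x)$ a \emph{statistic} if $(\phi_x)$ is admissible and the sum is bounded on $\Omega$ independently of $q$. Thus $T_0$ and the $T_B$ are statistics. For every admissible array, $q^{-1/2}\sum\phi_x(z_x)$ is also a statistic, since on $\Omega$ its modulus is at most
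\[
Cq^{-1}\sum(1+|z_x|)^C+Cq^{-1/2}\log^C(4Kq)\,T_0\le C .
\]
Let $F$ be a fixed smooth function of a tuple $\mathbf T$ of statistics. The product and chain rules give
\[
\gamma^{-1}B\bigl(F(\mathbf T)\gamma\bigr)=F(\mathbf T)\,T_B+\sum_{1\le|\alpha|\le l}(\partial^\alpha F)(\mathbf T)\;q^{-1/2}\sum_xb_x\phi_{\alpha,x}(z_x),
\]
with admissible arrays $\phi_\alpha$. The right side is again a fixed smooth function of boundedly many statistics. Start from $\chi$ and iterate at most $k$ times. The result is bounded on $\Omega$ and vanishes elsewhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Part (a) covers the finitely many values $k<q\le2k$, so assume $q>2k$. Let $g_1<\dots<g_q$ be the support points, and note that $\bar\mu=0$ and $\sigma\le1$. Choose intervals of indices $A_0<\dots<A_k$ of size $\lfloor q/(2k+1)\rfloor$, separated by gaps of the same size. Put $\lambda=q^{-1/(2k)}$ and
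\[
D=\det\Bigl[q^{-1}\sum_{x\in A_r}(\lambda^{-1}\partial_x)^j\Bigr]_{r,j=0}^k .
\]
By Vandermonde's formula, $D$ is a multiple of the sum of $D_J$ over all sets $J$ with one index in each $A_r$.

Let $e(z)=\exp(\ii\lambda\langle g,z\rangle)$. Conjugation by $e$ turns the $(r,j)$ entry of the matrix into
\[
q^{-1}\sum_{x\in A_r}(\ii g_x)^j+\sum_{l=1}^j\binom jl\frac{\ii^{\,j-l}}{\lambda^l\sqrt q}\,B_{rjl},\qquad B_{rjl}=q^{-1/2}\sum_{x\in A_r}g_x^{j-l}\partial_x^l .
\]
Our choice of $\lambda$ ensures that $\lambda^l\sqrt q\ge1$ for $l\le k$. With $\chi$ given by Fact~\ref{fact:cutoff} for the operators $B_{rjl}$, we therefore have $|D(e\chi\gamma)|\le C\gamma$. On the other hand, the terms that contain a derivative of $\chi\gamma$ integrate to zero, so
\[
\Bigl|\int\bar e\,D(e\chi\gamma)\Bigr|=q^{-k-1}\sum_{x_0\in A_0,\dots,x_k\in A_k}\ \prod_{i<j}(g_{x_j}-g_{x_i})\int\chi\gamma\ \ge c .
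\]
Let $\psi$ be a small constant multiple of the real or the imaginary part of $e\chi\gamma$. One of the two choices gives
\[
|D\psi|\le\gamma/2,\qquad\Bigl|\int\bar e\,D\psi\Bigr|\ge c_1,
\]
where $c_1>0$ depends only on $k$.

Let $W=\langle g,z\rangle/(\sigma\sqrt q)$, where $z$ has density $\gamma+D\psi$. Let $\nu$ be the law of $W$ minus the standard normal law. Then $|\nu|$ is at most half the normal law, and $|\int e^{-\ii ty}\,d\nu(y)|\ge c_1$ at $t=\sigma q^{(k-1)/(2k)}$. Choose a constant $R$ with $|\nu|(\{|y|>R\})\le c_1/2$. Integration by parts on $[-R,R]$ gives $c_1/2\le(2+2Rt)\,d(W)$. Hence $d(W)\ge cq^{-(k-1)/(2k)}$.

It remains to realize $W$ by a sequence. Let $\pi$ be $q^{-1/2}$ times the orthogonal projection onto $H$. It pushes $\gamma$ forward to $\gamma_0$, and it pushes $D\psi$ forward to a constant multiple of $D(\pi_*\psi)$. Moreover, $W=\langle g,\pi z\rangle/\sigma$. Fact~\ref{fact:build}(a) therefore gives $k$-color i.i.d.\ vectors with marginal $p$ whose normalized sums converge in law to $W$. Concatenate independent such vectors, with lengths satisfying $n_1+\dots+n_{j-1}=o(\sqrt{n_j})$. The resulting sequence is $k$-color i.i.d., and $W_{n_1+\dots+n_j}$ converges in law to $W$.
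\end{proof}

\section{Conclusion and further direction}
For bounded $k$-color exchangeable sequences with non-degenerate $\mu$, the asymptotic error in the central limit theorem is controlled by the variance of $\mu$ and its $(k+1)$-th largest atom. Our bounds identify the exponent but leave a factor $\log^5(e/\delta)$ between them. We have not optimized this power, and we do not know whether some logarithm is necessary.

Two other questions remain. The examples that attain the exponent need not be stationary, and we do not know whether stationarity improves the rate. It would also be interesting to have a sharp bound at finite $n$, particularly when most atoms have been observed only a few times.

\end{document}
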